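# EXCITATION THRESHOLDS FOR MARTINGALE NONLINEAR REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regression with martingale difference errors, the predictors may be driven by earlier responses. We determine how much a scalar input must vary, apart from the other predictors, before its effect can be detected. The conditional variance is bounded, and nothing is assumed about the dependence of the predictors. Suppose that the competing regression functions cross once in the input, with slope bounded above and below, along surfaces from a class $\Gamma$. For every such class, subject to a measurability convention, variation exceeding a constant multiple of a causal entropy $H_n(\Gamma)$ is sufficient. It is also necessary, up to a constant, when one null function is crossed along every surface in $\Gamma$. The converse uses binary responses and an unknown feedback mechanism, and makes the two hypotheses yield exactly the same law. In a partially linear model with any bounded convex nuisance class having more than one member, the standardized minimax risk of the coefficient is therefore of the order of the causal entropy of that class. For a first-order partial derivative at a point, in $p\ge2$ dimensions and with Hölder smoothness $s>1$, the threshold is $n^{(p-1)/(2s+p-1)}$.

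*Key words and phrases:* Partial derivative estimation, stochastic regression, feedback, partially linear model, causal entropy, minimax risk.

## 1. Introduction

Lu (1999) showed that local polynomial estimators of a regression function and its partial derivatives have the same limit laws under martingale difference errors as under independent sampling. His predictors are stationary, have a positive density at the point of interest, and satisfy a short-range dependence condition which he suggested might be minimal. Behind that suggestion is a basic question. If only the martingale structure is kept, what must the observed predictors look like for a partial derivative to be estimable?

For a fixed design and a convex function class, the answer depends only on the distance between the competing mean vectors (Donoho (1994)). For linear models with feedback, Lai and Wei (1982) proved that least squares is consistent when the smallest eigenvalue of the design matrix outgrows the logarithm of the largest. They also gave a counterexample at the boundary. Lai (1994) treated nonlinear parametric models. Khamaru *et al.* (2021) showed that, with $d$ regressors and $n$ large, feedback can multiply the standardized risk of every estimator of one coefficient by $d\log n$; see also Lin *et al.* (2023).

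Less is known in infinite dimensions. Delattre and Gaïffas (2011) estimate function values, for smoothness at most one, without mixing conditions. For kernel regression, Chowdhury and Gopalan (2017) give upper bounds involving the information gain of the whole function class, and Vakili *et al.* (2021) asked whether this factor can be removed. Lattimore (2023), in continuous time, and Hu and Simchi-Levi (2026) answered negatively for the usual confidence intervals in the worst case over kernels. We know of no result that gives, for an arbitrary nonparametric class, the amount of excitation needed by the best procedure.

This paper gives such a result for hypotheses that differ in the effect of a scalar input. The threshold is determined by the surfaces along which the competing regression functions cross. It equals a causal entropy of these surfaces, up to constants and without logarithmic losses. The logarithm of Lai and Wei is the value of this entropy for a finite-dimensional class. The general theory is in Section 2. Section 3 applies it to partially linear models and to partial derivatives at a point.

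The data $(X_0,Y_1),\dots,(X_{n-1},Y_n)$ follow the martingale nonlinear regression model

$$Y_i=m(X_{i-1})+\nu^{1/2}(X_{i-1})\varepsilon_i,\qquad X_{i-1}=(u_i,z_i). \tag{1.1}$$

Here $u_i\in[-1,1]$ is the *input*. The remaining predictors $z_i$ lie in a Borel subset $\mathcal Z$ of a Polish space. We make two assumptions throughout.

(A) For some filtration $\{\mathcal F_i\}$, the variables $X_i$ and $\varepsilon_i$ are $\mathcal F_i$-measurable, $E\{\varepsilon_i\mid\mathcal F_{i-1}\}=0$ and $E\{\varepsilon_i^2\mid\mathcal F_{i-1}\}=1$. Also $0\le\nu\le1$.

(B) Each function class consists of Borel functions and has a countable subset that is dense in the topology of pointwise convergence. Statistics are universally measurable.

The requirement on classes in (B) is automatic for continuous functions. We write $\mathcal P(m)$ for the set of all laws of the data that satisfy (1.1) and (A) with regression function $m$. It includes nonlinear autoregressions, controlled systems and sequential experiments.

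Several ideas in the proofs have earlier sources. The truncated exponential supermartingales follow Catoni (2012) and Wang and Ramdas (2023). Our entropy is a worst-case Lagrangian form of the nonanticipatory $\epsilon$-entropy of Gorbunov and Pinsker (1973), and a randomized form of the sequential covers of Rakhlin *et al.* (2015). Its evaluation for classical classes follows the entropy balance of Yang and Barron (1999). That steering towards an estimated root can obstruct learning is familiar from the example of Lai and Wei (1982) and from Harrison *et al.* (2012).

## 2. The excitation threshold

Fix $0<\kappa\le1$ and a nonempty class $\Gamma$ of functions $\gamma:\mathcal Z\to[-1,1]$. We say that a function $d$ *crosses at* $\gamma$ if

$$d(u,z)=b(u,z)\{u-\gamma(z)\},\qquad \kappa\le b(u,z)\le1. \tag{2.1}$$

No smoothness is required of $b$ or $\gamma$. The *excitation* of the observed design is

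$$J_n=\inf_{\gamma\in\Gamma}\sum_{i=1}^n\{u_i-\gamma(z_i)\}^2 .$$

Let $S_n$ be the same infimum taken over all real functions of $z$. Thus $S_n$ is the sum of squares of the inputs within groups of equal $z_i$, and $S_n\le J_n$.

A *guessing rule* $Q$ assigns to each $\mathbf z\in\mathcal Z^n$ a probability law $Q_{\mathbf z}$ for guesses $(v_1,\dots,v_n)\in[-1,1]^n$. It must be causal: the law of $(v_1,\dots,v_i)$ depends only on $z_1,\dots,z_i$. Define

$$\operatorname{cost}(Q;\gamma,\mathbf z)=-\log\int\exp\Big[-\sum_{i=1}^n\{v_i-\gamma(z_i)\}^2\Big]\,Q_{\mathbf z}(dv).$$

The *causal entropy* of $\Gamma$ is

$$H_n=H_n(\Gamma)=\inf_Q\ \sup_{\gamma\in\Gamma,\ \mathbf z\in\mathcal Z^n}\operatorname{cost}(Q;\gamma,\mathbf z). \tag{2.2}$$

This quantity involves neither an error distribution nor a design. Stopping a rule early, and running independent rules on consecutive blocks, gives

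$$H_k\le H_n\le H_k+H_{n-k}\qquad(1\le k<n). \tag{2.3}$$

The Appendix shows that $H_n\asymp n^{a/(2+a)}$ for the classical classes with metric entropy of order $\delta^{-a}$.

### 2.1 *Sufficiency*

By Lemma 1 below, there is a measurable guessing rule whose cost never exceeds $H_n+1$. Run it on the observed $z_i$ with independent randomization, and let $E_v$ denote expectation over that randomization alone. Put

$$w_i=u_i-v_i,\qquad \tau=\kappa/12,\qquad \psi(y)=\max\{-1,\min(y,1)\}.$$

The fit of a candidate regression function $f$ is measured by

$$T_n(f)=\log E_v\Big[\cosh\Big(\sum_{i=1}^n\psi\big(\tau w_i\{Y_i-f(X_{i-1})\}\big)\Big)\exp\Big(-\tau^2\sum_{i=1}^nw_i^2\Big)\Big]. \tag{2.4}$$

This is continuous in the values $f(X_{i-1})$. By (B), it can be minimized over a class, to within 1, in a measurable way.

THEOREM 1. *Under any law in $\mathcal P(m)$ there is a random variable $W\ge0$ with $P(W>t)\le3e^{-t}$ for $t\ge0$, such that $T_n(m)\le W$ and*

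$$\sum_{i=1}^n\{u_i-\gamma(z_i)\}^2\le96\kappa^{-2}\{T_n(f)+W+2H_n+3\}. \tag{2.5}$$

*The inequality holds simultaneously for all $f$ and $\gamma\in\Gamma$ such that $m-f$ or $f-m$ satisfies (2.1) at the observed predictors.*

### 2.2 *Necessity*

The converse needs the model to contain the surfaces that are counted in $H_n$.

(C) For some $0<R\le1$, all members of $\Gamma$ take values in $[-R,R]$. There are Borel functions $f_0$ and $f_\gamma$, $\gamma\in\Gamma$, on $[-R,R]\times\mathcal Z$, bounded in absolute value by $1/2$, such that $f_\gamma-f_0$ is continuous in $u$ and crosses at $\gamma$.

THEOREM 2. *Assume (C), $n\ge2$ and $H_n>0$. There are a law $P_0\in\mathcal P(f_0)$, finitely many laws $P_j\in\mathcal P(f_{\gamma_j})$, and probability weights $\pi_j$ such that*

$$P_0=\sum_j\pi_jP_j,\qquad P_0(S_n\ge H_n/60)\ge1-36/H_n. \tag{2.6}$$

*Under all these laws the inputs lie in $[-R,R]$ and the responses are $\pm1$.*

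The two theorems give the threshold.

COROLLARY 1. *Let $F_0,F_1$ be disjoint classes such that every $f-f'$, with $f\in F_1$ and $f'\in F_0$, crosses at a member of $\Gamma$.*

(a) *There is a test between $F_0$ and $F_1$ such that, for all $m\in F_0\cup F_1$, $P\in\mathcal P(m)$ and $t\ge0$,*

$$P\big(\text{the test errs},\ J_n>96\kappa^{-2}(2H_n+2t+3)\big)\le3e^{-t}.$$

(b) *Suppose that the assumptions of Theorem 2 hold with $f_0\in F_0$ and all $f_\gamma\in F_1$. Then for every test there are $m\in F_0\cup F_1$ and $P\in\mathcal P(m)$ with*

$$P(\text{the test errs},\ J_n\ge H_n/60)\ge1/2-18/H_n .$$

For (a), choose the class over which the infimum of $T_n$ is smaller. If this is the wrong class, that infimum is at most $T_n(m)\le W$, and (2.5) applies. For (b), note that on the event in (2.6) the error probabilities under $P_0$ and under $\sum\pi_jP_j$ add up to the probability of the event.

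*Remark 1.* Suppose that the design is nonrandom and that $F_0,F_1$ are convex. The two sets of mean vectors are at distance at least $\kappa J_n^{1/2}$. A separating hyperplane and Chebyshev's inequality give a test with error at most $4/(\kappa^2J_n)$. Feedback therefore raises the threshold from a constant to $H_n$.

*Remark 2.* The sizes of $F_0$ and $F_1$ do not enter Corollary 1. The factor $b$ in (2.1) may range over a class of arbitrarily large entropy.

In Theorem 2 the mechanism generating the predictors differs from one law to another. This is appropriate for an observed time series, whose mechanism is unknown. Under a packing condition, the obstruction remains when the mechanism is known.

THEOREM 3. *Assume (C). Suppose that there are points $z_1,\dots,z_k$ and functions $\gamma_1,\dots,\gamma_M\in\Gamma$, $M\ge2$, with*

$$\sum_{i=1}^k\{\gamma_j(z_i)-\gamma_l(z_i)\}^2\ge h:=\log M\qquad(j\ne l). \tag{2.7}$$

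*Let $n\ge k\lceil160/\kappa^2\rceil$. There is a single deterministic rule, giving each predictor in $[-R,R]\times\mathcal Z$ as a function of the earlier responses, with the following property. If $P_0$ and $P_j$ are the laws it produces with $\pm1$ responses and regression functions $f_0$ and $f_{\gamma_j}$, then*

$$P_0=\frac1M\sum_{j=1}^MP_j,\qquad P_0(S_n\ge h/40)\ge1-3e^{-h/5}.$$

For the classes in Lemma 4(c) of the Appendix, $h$ can be taken of the same order as $H_n$.

### 2.3 *Proofs of Theorems 1–3*

We use three lemmas. Lemmas 2 and 3 are proved at the end of this subsection, and Lemma 1 in the Appendix.

LEMMA 1. *There is a universally measurable guessing rule, with finitely many possible guesses, whose cost is at most $H_n+1$ for all $\gamma$ and $\mathbf z$.*

LEMMA 2. *The infimum in (2.2) is attained. There are finitely many pairs $(\gamma_j,\mathbf z^j)$ and probability weights $\pi_j>0$ such that every guessing rule $Q$ satisfies*

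$$\sum_j\pi_j\operatorname{cost}(Q;\gamma_j,\mathbf z^j)\ge H_n-1 .$$

LEMMA 3. *Assume (C). Let a deterministic feedback rule generate finitely many observations, with inputs in $[-R,R]$ and $\pm1$ responses. Let the regression function be $f_\gamma$ under $P$ and $f_0$ under $P'$. Put $\Lambda=dP/dP'$ and $D=\sum_i\{u_i-\gamma(z_i)\}^2$. Then, for $t\ge0$,*

$$P(D\le t)\le e^{-t}+e^{3t}P'(D\le t), \tag{2.8}$$

$$E_P\{\Lambda^{-1/2}\exp(\kappa^2D/8)\}\le1. \tag{2.9}$$

PROOF OF THEOREM 1. Write $\xi_i=Y_i-m(X_{i-1})$. The inequality $e^{\psi(y)}\le1+y+y^2$ holds for all real $y$. Hence, for bounded $\mathcal F_{i-1}$-measurable $\lambda$ and $\beta$,

$$E\{e^{\psi(\lambda(\xi_i+\beta))}\mid\mathcal F_{i-1}\}\le\exp\{\lambda\beta+\lambda^2(1+\beta^2)\}. \tag{2.10}$$

The same holds with $-\xi_i$ in place of $\xi_i$.

Once the randomization is fixed, $w_i$ is measurable for the completion of $\mathcal F_{i-1}$, and $|w_i|\le2$. Taking $\lambda=\pm\tau w_i$ and $\beta=0$, and using Fubini's theorem, gives $Ee^{T_n(m)}\le1$. Taking $\lambda=-\tau w_i$ and $\beta=\kappa w_i/2$ shows that

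$$M_\pm=\exp\sum_{i=1}^n\Big[-\psi\big(\tau w_i(\pm\xi_i+\kappa w_i/2)\big)+\frac{\tau\kappa}2w_i^2-2\tau^2w_i^2\Big]$$

satisfy $E\,E_vM_\pm\le1$. Set

$$W=\max\{0,\ T_n(m),\ \log E_vM_+,\ \log E_vM_-\}.$$

Markov's inequality gives the stated tail bound.

The rest of the argument is pathwise. Suppose that $d=m-f$ satisfies (2.1) at the observed predictors. Put $e_i=u_i-\gamma(z_i)$ and $d_i=d(X_{i-1})=b_ie_i$. Then

$$w_id_i=\frac{b_i}2\{w_i^2+e_i^2-(w_i-e_i)^2\}\ge\frac\kappa2w_i^2-\frac12(w_i-e_i)^2 .$$

Since $\psi$ is nondecreasing and has Lipschitz constant 1,

$$\psi(\tau w_i(\xi_i+d_i))\ge\psi(\tau w_i(\xi_i+\kappa w_i/2))-\frac\tau2(w_i-e_i)^2 .$$

Let $L=\sum_i\psi(\tau w_i(\xi_i+d_i))-\tau^2\|w\|^2$, where $\|\cdot\|$ is the Euclidean norm. Using $\tau=\kappa/12$ and $\|w\|^2\ge\|e\|^2/2-\|w-e\|^2$, we obtain

$$L+\log M_+\ge\frac{\kappa^2}{48}\|w\|^2-\frac\kappa{24}\|w-e\|^2\ge\frac{\kappa^2}{96}\|e\|^2-2\|w-e\|^2 .$$

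Now $w_i-e_i=\gamma(z_i)-v_i$, so $E_v\exp(-\|w-e\|^2)\ge e^{-H_n-1}$. The Cauchy–Schwarz inequality yields

$$2e^{T_n(f)+W}\ge E_ve^L\cdot E_vM_+\ge\big\{E_v(e^LM_+)^{1/2}\big\}^2\ge\exp\Big(\frac{\kappa^2}{96}\|e\|^2-2H_n-2\Big).$$

This proves (2.5). If $f-m$ satisfies (2.1), use $-\xi_i$, $M_-$ and the other exponential in the hyperbolic cosine. □

PROOF OF THEOREM 2. Let $k=\lfloor n/2\rfloor$ and $H=H_k$. By (2.3), $H\ge H_n/3$. Take $(\gamma_j,\mathbf z^j,\pi_j)$ from Lemma 2 at horizon $k$, and draw a hidden index $j^*$ with law $\pi$. The design makes two passes through $\mathbf z^{j^*}$. Given $j^*$ and the past, each response is $\pm1$ with mean $f_{\gamma_{j^*}}(u_i,z_i)$.

*The first pass.* For $i\le k$ put $z_i=z_i^{j^*}$. Let $\pi_{ij}$ be the conditional probability of $j^*=j$ given $z_1,\dots,z_i$ and $Y_1,\dots,Y_{i-1}$. The function

$$u\longmapsto\sum_j\pi_{ij}\,(f_{\gamma_j}-f_0)(u,z_i) \tag{2.11}$$

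is continuous, nonpositive at $-R$ and nonnegative at $R$. Let $u_i$ be its smallest zero.

Every string of responses has positive probability under every $j$. The recursion therefore defines

$$u_i=U_i(z_1,\dots,z_i;Y_1,\dots,Y_{i-1})$$

for all response strings, whenever $(z_1,\dots,z_i)$ begins some $\mathbf z^j$. For other arguments put $U_i=0$.

*The second pass.* For $i\le k$ put $z_{k+i}=z_i$ and $u_{k+i}=\gamma_{j^*}(z_i)$. If $n$ is odd, use the last predictor once more.

*The laws.* Let $P_j$ be the law of the data given $j^*=j$, and let $P_0=\sum_j\pi_jP_j$. Clearly $P_j\in\mathcal P(f_{\gamma_j})$, with $\nu=1-f_{\gamma_j}^2$.

Under $P_0$, use the filtration generated by the data. The conditional mean of $Y_i$ is $f_0(X_{i-1})$. In the first pass this follows from the choice of $u_i$. In the second it follows because $f_{\gamma_{j^*}}$ and $f_0$ agree at the chosen predictor. The conditional variance is $1-f_0^2$. Hence $P_0\in\mathcal P(f_0)$.

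*The excitation.* Put $D=\sum_{i\le k}\{u_i-\gamma_{j^*}(z_i)\}^2$. Pairing observation $i$ with observation $k+i$ gives

$$S_n\ge D/2. \tag{2.12}$$

We show that if $D$ were often small, the first pass would provide a guessing rule that is too good.

Define a rule $Q$ as follows. Given $\mathbf z$, guess $v_i=U_i(z_1,\dots,z_i;Y'_1,\dots,Y'_{i-1})$, and then simulate $Y'_i=\pm1$ with mean $f_0(v_i,z_i)$. This rule is causal.

Put $t=H/10$, and call $j$ *easy* if $P_j(D\le t)\ge2e^{-t}$. For an easy $j$, (2.8) gives

$$Q_{\mathbf z^j}\Big(\sum_{i\le k}\{v_i-\gamma_j(z_i^j)\}^2\le t\Big)\ge e^{-4t},$$

so that $\operatorname{cost}(Q;\gamma_j,\mathbf z^j)\le5t=H/2$.

Let $Q^*$ attain $H$. The equal mixture of $Q$ and $Q^*$ is a guessing rule, and its cost is at most $\log2$ plus the smaller of their two costs. If $\alpha$ is the total weight of the easy indices, Lemma 2 gives

$$H-1\le\log2+\alpha H/2+(1-\alpha)H .$$

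Thus $\alpha\le4/H$, and

$$\sum_j\pi_jP_j(D\le H/10)\le4/H+2e^{-H/10}\le12/H .$$

Together with (2.12) and $H\ge H_n/3$, this proves (2.6). □

PROOF OF THEOREM 3. Let $j^*$ be uniform on $\{1,\dots,M\}$. Run cyclically through $z_1,\dots,z_k$, and choose every input by (2.11). This is a deterministic rule that does not involve $j^*$.

Under the mixture $M^{-1}\sum P_j$, the responses are $\pm1$ with conditional mean $f_0(X_{i-1})$. The mixture therefore equals $P_0$. In particular $dP_j/dP_0\le M=e^h$.

Let $D_l^j$ be the sum of $\{u_i-\gamma_j(z_i)\}^2$ over the $l$th pass, and put $t=h/5$. By (2.7), the events $\{D_1^j\le t\}$ are disjoint. Averaging (2.8) over $j$ gives

$$\Pr(D_1^{j^*}\le t)\le e^{-t}+e^{3t}/M\le2e^{-h/5}.$$

By (2.9) and the bound on the likelihood ratio, $E\exp(\kappa^2\sum_lD_l^{j^*}/8)\le e^{h/2}$. Hence $\sum_lD_l^{j^*}\le8h/\kappa^2$, except with probability $e^{-h/2}$.

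There are at least $160/\kappa^2$ complete passes. With probability at least $1-3e^{-h/5}$, we therefore have $D_1^{j^*}>t$, and $D_l^{j^*}\le t/4$ for some complete pass $l$. The input vectors of these two passes are then at distance at least $t^{1/2}/2$. Pairing their observations gives $S_n\ge t/8=h/40$. □

PROOF OF LEMMA 2. Give the probability measures on $[-1,1]^n$ the weak topology, and take the product over $\mathbf z\in\mathcal Z^n$. The guessing rules form a closed convex subset of this compact space. Each cost is continuous and convex in $Q$. Their supremum is lower semicontinuous, so it attains its infimum.

The closed sets $\{Q:\operatorname{cost}(Q;\gamma,\mathbf z)\le H_n-1\}$ have empty intersection. So do finitely many of them, indexed by $(\gamma_j,\mathbf z^j)$. Consider the convex set of vectors $y$ for which some $Q$ satisfies $y_j\ge\operatorname{cost}(Q;\gamma_j,\mathbf z^j)$ for all $j$. It is disjoint from the open orthant $\{y:\max_jy_j<H_n-1\}$. A separating hyperplane has nonnegative coefficients. Normalizing them, and discarding those that vanish, gives $\pi$. □

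PROOF OF LEMMA 3. At one step, let $d=f_\gamma-f_0$ at the current predictor, and let $\ell$ be the likelihood ratio of the response. Conditionally on the past, under $P$,

$$E\ell=1+\frac{d^2}{1-f_0^2}\le e^{2d^2},\qquad E\ell^{-1/2}\le(1-d^2/4)^{1/2}\le e^{-d^2/8}.$$

The second bound is the usual bound for the Hellinger affinity in terms of the total variation distance, which here is $|d|/2$.

By (2.1), $\kappa|u-\gamma|\le|d|\le|u-\gamma|$. Multiplying over the steps gives (2.9), and also $E_P(\Lambda e^{-2D})\le1$. Hence $P(D\le t,\Lambda>e^{3t})\le e^{-t}$, which implies (2.8). □

## 3. Partial derivative estimation

We now apply the threshold to estimation of $\partial m/\partial u$. In this section $c$ and $C$ denote positive constants that do not depend on $n$ or on the law of the data.

### 3.1 *A constant derivative*

Let $G$ be any class of functions on $\mathcal Z$ bounded in absolute value by $1/4$. Consider the partially linear model

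$$m(u,z)=\theta u+g(z),\qquad|\theta|\le1/4,\quad g\in G. \tag{3.1}$$

An error $\delta$ in the coefficient is naturally measured by the information that the observed design carries against it:

$$L_n(\delta)=\inf_{g,g'\in G}\sum_{i=1}^n\{\delta u_i+g(z_i)-g'(z_i)\}^2\ \ge\ \delta^2S_n .$$

For a nonrandom design, the within-group least squares estimator has $E\{(\hat\theta-\theta)^2S_n\}\le1$, whatever $G$ may be.

THEOREM 4. *There is a universal constant $C$ such that, for every such $G$ and $n\ge2$,*

$$\frac{H_n(G)-36}{960}\le\inf_{\hat\theta}\sup E\{(\hat\theta-\theta)^2S_n\}\le\inf_{\hat\theta}\sup EL_n(\hat\theta-\theta)\le C\{H_n(G)+\log n\}.$$

*The suprema are over $m$ in (3.1) and all laws in $\mathcal P(m)$. If $G$ is convex and has more than one member, both minimax risks are of exact order $H_n(G)$ as $n\to\infty$.*

PROOF. Fix $g_0\in G$ and put $f_0=-u/4+g_0$. For $g\in G$ put $\gamma=2(g_0-g)$ and $f_\gamma=u/4+g$. Then $f_\gamma-f_0=(u-\gamma)/2$, so (C) holds. A guess $v$ of $\gamma$ gives the guess $g_0-v/2$ of $g$ with a smaller error. Hence $H_n(\Gamma)\ge H_n(G)$.

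For the laws of Theorem 2 and any estimator,

$$E_0\{(\hat\theta+\tfrac14)^2S_n\}+\sum_j\pi_jE_j\{(\hat\theta-\tfrac14)^2S_n\}\ge\frac{E_0S_n}8\ge\frac{H_n(G)-36}{480}.$$

This gives the lower bound.

For the upper bound, let $F$ be the class (3.1). Apply Theorem 1 with an artificial input equal to zero, with the whole of $X_{i-1}$ in the role of $z_i$, with $\Gamma=F-F$ and with $\kappa=1$. If $\hat f=\hat\theta u+\hat g$ minimizes $T_n$ over $F$ to within 1, then

$$L_n(\hat\theta-\theta)\le\sum_i(\hat f-m)^2(X_{i-1})\le96\{2W+2H_n(F-F)+4\}.$$

To guess $\delta u+g-g'$, draw $\delta$ uniformly from $\{l/n:|l|\le n\}$, run two independent optimal rules for $G$, and clip the result to $[-1,1]$. The square of a sum of three errors is at most three times the sum of their squares. Since $Ee^{-3V}\ge(Ee^{-V})^3$ for any $V\ge0$,

$$H_n(F-F)\le6H_n(G)+\log(2n+1)+3 .$$

This proves the upper bound.

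Finally, suppose that $G$ contains a nontrivial segment. Take $\lfloor n^{1/3}\rfloor$ equally spaced members of it, and repeat $n$ times a point where its ends differ. For large $n$ these satisfy (2.7), and Lemma 4(b) gives $H_n(G)\ge c\log n$. □

### 3.2 *The derivative at a point*

Let $\mathcal Z\subset\mathbb R^{p-1}$ and $x=(0,z_0)$. Write $f_u=\partial f/\partial u$. The regression function belongs to a class $F$ with the following properties.

(D) The class $F$ is convex and $F=-F$. Its members are continuous, and differentiable in $u$, with $|f|,|f_u|\le1/2$. The families $\{f\}$ and $\{f_u\}$ are equicontinuous at $x$.

Fix $0<\eta\le1/2$. By (D), we can choose $0<r\le R\le1/2$ and an open neighborhood $V$ of $z_0$ such that, for all $f\in F$,

$$|f_u-f_u(x)|\le\eta/2\ \text{ on }[-R,R]\times V,\qquad|f-f(x)|\le\eta R/8\ \text{ on }[-r,r]\times V. \tag{3.2}$$

Suppose that $f_u(x)\ge\eta$ and $|f(x)|\le\eta R/4$. For $z\in V$ we have $|f(0,z)|<\eta R/2$, so $f(\cdot,z)$ has a unique zero $\gamma_f(z)$ in $(-R,R)$. Let $\Gamma_\eta$ be the class of these continuous functions $\gamma_f$ on $V$, and assume that it is nonempty.

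The local information against an error $\eta$ in the derivative is

$$I_n(\eta,r)=\inf\Big\{\sum_{i=1}^nf^2(X_{i-1})1(|u_i|\le r,\ z_i\in V):\ f\in F,\ f_u(x)\ge\eta\Big\}.$$

THEOREM 5. *Assume (D), and write $H_n=H_n(\Gamma_\eta)$.*

(a) *There are an estimator $\hat D$ and a constant $C$, depending only on $\eta R$, such that for all $m\in F$, $P\in\mathcal P(m)$ and $t\ge0$,*

$$P\big(|\hat D-m_u(x)|\ge2\eta,\ I_n(\eta,r)>C(H_n+t+1)\big)\le3e^{-t}.$$

(b) *Let $n\ge2$ and $H_n>0$. For every estimator $\hat D$ there are $m\in F$ and $P\in\mathcal P(m)$ with*

$$P\big(|\hat D-m_u(x)|\ge\eta/2,\ I_n(\eta,R)\ge\eta^2H_n/240\big)\ge1/2-18/H_n .$$

Part (a) uses the smaller of the two windows in (3.2), and part (b) the larger. This difference disappears in Corollary 2.

PROOF. (a) Consider any $f\in F$ with $f_u(x)\ge\eta$. On $[-r,r]\times V$ it crosses, with $\kappa=\eta R/12$, at a member of $\Gamma_\eta\cup\{-1,1\}$. If $|f(x)|\le\eta R/4$, this follows from the mean value theorem. Otherwise $f$ has constant sign there and $\eta R/8\le|f|\le1/2$, so one of the two constants serves.

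Halve the responses. Replace each observation outside the window by a dummy observation with input 0, response 0 and a new value of $z$ at which all functions are set to zero. Assumption (A) is preserved. The enlarged class of surfaces has causal entropy at most $H_n+\log3$: guess zero at the dummy observations, and on the others use a mixture of an optimal rule and the two constant guesses.

Let $\hat f$ minimize $T_n(f/2)$ over $F$ to within 1, and put $\hat D=\hat f_u(x)$. If $|\hat D-m_u(x)|\ge2\eta$, then one of the functions $\pm(m-\hat f)/2$ belongs to $F$ and has derivative at least $\eta$ at $x$. By (2.1) and (2.5),

$$I_n(\eta,r)\le96\kappa^{-2}(2W+2H_n+2\log3+4).$$

This proves (a).

(b) Apply Theorem 2 on $[-R,R]\times V$, with $f_0=0$ and with $f_\gamma$ a member of $F$ that defines $\gamma\in\Gamma_\eta$. The derivative at $x$ is 0 under $P_0$ and at least $\eta$ under every $P_j$.

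Any $f\in F$ with $f_u(x)\ge\eta$ has slope at least $\eta/2$ in this window. Within a group of $N$ observations sharing the same $z$,

$$\sum_lf^2(u_l,z)\ge\frac1{2N}\sum_{l,l'}\{f(u_l,z)-f(u_{l'},z)\}^2\ge\frac{\eta^2}4\sum_l(u_l-\bar u)^2 .$$

Summing over the groups gives

$$I_n(\eta,R)\ge\eta^2S_n/4. \tag{3.3}$$

Now apply (2.6) to the test that compares $\hat D$ with $\eta/2$. □

Consider the smoothness classes used in local polynomial fitting. Let $p\ge2$, $s>1$ and $x=0$. Let $F$ be the ball of radius $1/2$ in the Hölder space $C^s([-1,1]^p)$. The norm is the largest of the suprema of the derivatives of order below $s$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. Define $I_n(\eta)$ like $I_n(\eta,r)$ but without the indicator, and put

$$\rho_n=n^{(p-1)/(2s+p-1)} .$$

COROLLARY 2. (a) *For every $0<\eta\le1/2$ there are $\eta'>0$, $C$ and estimators $\hat D_n$ such that*

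$$\sup_{m\in F}\ \sup_{P\in\mathcal P(m)}P\big(|\hat D_n-m_u(0)|\ge2\eta,\ I_n(\eta')\ge C\rho_n\big)\to0 .$$

(b) *There is $\Delta>0$, depending only on $s$ and $p$, with the following property. For every $0<\eta'\le1/2$ there are $c>0$ and deterministic feedback rules, one for each $n$, such that with $\pm1$ responses all estimators satisfy*

$$\liminf_{n\to\infty}\ \sup_{m\in F}P_m\big(|\hat D_n-m_u(0)|\ge\Delta/2,\ I_n(\eta')\ge c\rho_n\big)\ge1/2 .$$

*The estimators may use knowledge of the feedback rule.*

PROOF. Take $V$ to be a cube. By the implicit function theorem, $\Gamma_\eta$ is bounded in $C^s(V)$. Hölder balls in $p-1$ variables have metric entropy of order $\delta^{-(p-1)/s}$ in both the uniform and the $L_2$ norm (Kolmogorov and Tikhomirov (1961); see also Yang and Barron (1999)). Lemma 4(a) gives $H_n(\Gamma_\eta)\le C\rho_n$.

Let $0\le\chi\le1$ be smooth, equal to one near 0, and supported in $[-r,r]\times V$. For some $0<c_0\le1$, we have $c_0\chi f\in F$ for all $f\in F$. Hence $I_n(c_0\eta)\le I_n(\eta,r)$. Part (a) follows from Theorem 5(a) with $t=\rho_n$.

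For (b), choose $R$ and $V$ by (3.2) for $\eta'$. Let $\Gamma$ be the ball of radius $R$ in $C^s([-1,1]^{p-1})$. For a sufficiently small $\Delta$, independent of $R$, the functions $f_\gamma=\Delta\{u-\gamma(z)\}$ belong to $F$. Apply Theorem 3 on $[-R,R]\times V$, with $f_0=0$ and $\kappa=\Delta$. Lemma 4(c) allows $h\asymp\rho_n$, and (3.3) completes the proof. □

*Remark 3.* For a nonrandom design, the argument of Remark 1 shows that any sequence tending to infinity can replace $\rho_n$ in part (a). The laws used in our lower bounds depend on $n$ and are not stationary, so there is no conflict with the theorems of Lu (1999). We make no claim that the procedures based on (2.4) are computationally practical.

### 3.3 *Examples*

*Example 1.* (An unknown intercept) Let $G$ consist of the constants in $[-1/4,1/4]$. Lemma 4(a) and the last step in the proof of Theorem 4 give $H_n(G)\asymp\log n$. This recovers the logarithmic order found by Lai and Wei (1982) and Khamaru *et al.* (2021).

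*Example 2.* (A monotone nuisance function) Let $G$ consist of the nondecreasing functions from $[0,1]$ to $[-1/4,1/4]$. Draw independent random signs $\sigma_i$ and choose the $z_i$ by bisection, moving left after $\sigma_i=1$ and right after $\sigma_i=-1$. Some $g\in G$ has $g(z_i)=\sigma_i/4$ for all $i$.

The sign $\sigma_i$ is independent of the earlier signs and of the causal guesses $v_1,\dots,v_i$. Therefore

$$E\exp\Big\{-\sum_i(v_i-\sigma_i/4)^2\Big\}\le\Big(\frac{1+e^{-1/16}}2\Big)^n ,$$

and $H_n(G)\ge cn$. By Theorem 2, the coefficients $1/4$ and $-1/4$ can be indistinguishable even though $S_n$ is of order $n$. Only functions with one jump were used, and these form a Vapnik–Chervonenkis class. So ordinary empirical covering numbers cannot replace $H_n$ in our results.

*Example 3.* (Gaussian errors and two rounds of feedback) The obstruction also arises with independent $N(0,1)$ errors and a known rule. Let $G$ be a Hölder ball of smoothness $s$ on $[0,1]^q$. In this example only, the inputs are not confined to $[-1,1]$; their mean square stays bounded.

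Take $2M$ points $z_b,z_b'$, $b\le M$, at mutual distances at least $cM^{-1/q}$, and let $N=\lfloor n/(3M)\rfloor$. For $\sigma=\pm1$ and independent standard normal $\mu_b$, set

$$\theta=\sigma N^{-1/2},\qquad g(z_b)=\mu_bN^{-1/2},\qquad g(z_b')=\sigma\mu_bN^{-1/2},$$

where $g$ is a sum of disjoint smooth bumps of width of order $M^{-1/q}$. If $M=\lfloor c_1(n/\log n)^{q/(2s+q)}\rfloor$ with $c_1$ small, then $g\in G$ with probability tending to one.

For each $b$, take three batches of $N$ observations, and let $A_1,A_2,A_3$ be $N^{1/2}$ times their means. The batches are taken at $(0,z_b)$, $(-A_1/2,z_b')$ and $(-A_2/3,z_b)$. Any remaining observations have input 0 and lie outside the bumps. With independent standard normal $e_1,e_2,e_3$,

$$A_1=\mu_b+e_1,\qquad A_2=\sigma(\mu_b-A_1/2)+e_2,\qquad A_3=\mu_b-\sigma A_2/3+e_3 .$$

Given $A_1$, the law of $A_2$ is $N(0,3/2)$. Given $A_1$ and $A_2$, the law of $\mu_b$ is $N(A_1/2+\sigma A_2/3,\,1/3)$, so that of $A_3$ is $N(A_1/2,\,4/3)$. The residuals within batches are independent of these variables. Hence the law of the data, averaged over the $\mu_b$, does not depend on $\sigma$.

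Each pair of points contributes $NA_2^2/18$ to $S_n$, so $S_n/n\to1/36$ in probability. A fixed-design analysis would thus report a standard error of order $n^{-1/2}$. Yet for some $\theta$ and $g\in G$, every estimator errs, with probability at least $1/2-o(1)$, by at least

$$N^{-1/2}\asymp n^{-s/(2s+q)}(\log n)^{-q/(4s+2q)} .$$

The effect resembles the bias of the within-group estimator in dynamic panels (Nickell (1981)), but here no estimator can remove it.

## Appendix: Properties of the causal entropy

LEMMA 4. *Let $N(\delta)$ be the $\delta$-covering number of $\Gamma$ in the uniform norm.*

(a) *$H_n\le\log N(\delta)+n\delta^2$.*

(b) *Under (2.7), $H_k\ge h/4-\log2$.*

(c) *Suppose that, for some $a>0$ and all small $\delta$, $\log N(\delta)\le C\delta^{-a}$ and $\Gamma$ contains at least $\exp(c\delta^{-a})$ functions that are $\delta$-separated in $L_2(\lambda)$, where $\lambda$ is a probability measure. Then (2.7) holds for large $k$ with $h\asymp k^{a/(2+a)}$, and $H_n\asymp n^{a/(2+a)}$.*

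PROOF. For (a), draw a member of a $\delta$-net uniformly and use its values as the guesses.

For (b), any vector of guesses is at squared distance less than $h/4$ from at most one $\gamma_j$. The average over $j$ of $\exp(-\operatorname{cost})$ is therefore at most $1/M+e^{-h/4}\le2e^{-h/4}$.

For (c), put $\delta=k^{-1/(2+a)}$. Select $M$ of the separated functions, with $\log M\asymp k\delta^2$ and $\log M<k\delta^2/64$. Draw $z_1,\dots,z_k$ independently from $\lambda$. By Chernoff's inequality, a given pair has squared distance below $k\delta^2/2$ with probability at most $\exp(-k\delta^2/32)$. A union bound shows that some sequence satisfies (2.7). Parts (a) and (b) now give the order of $H_n$. □

PROOF OF LEMMA 1. Take an optimal rule from Lemma 2, and round each guess, with error at most $1/(8n)$, to a finite grid $A\subset[-1,1]$. The cost increases by at most $1/2$.

The rounded rule is described by stochastic matrices $q_i$ from $A^{i-1}$ to $A$, where $q_i$ depends on $z_1,\dots,z_i$. Replace each by a rational stochastic matrix whose entries are at least $e^{-1/(2n)}$ times the original ones. The cost is now at most $H_n+1$.

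We thus have a winning strategy in the following game. At stage $i$ an opponent names $z_i$, and we reply with a rational matrix $q_i$. We win if the final cost is at most $H_n+1$ for every $\gamma$.

By (B), the set $B_n$ of winning final positions is Borel. Define $B_{i-1}$ as the set of positions from which, for every $z_i$, some $q_i$ leads into $B_i$. There are countably many choices of $q_i$, so each $B_i$ is coanalytic, and hence universally measurable (Kechris (1995)).

Since a winning strategy exists, the initial position lies in $B_0$. Fix an enumeration of the rational matrices, and at each stage choose the first one that leads into $B_i$. This gives a universally measurable rule with cost at most $H_n+1$. □

## References

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study, *Ann. Inst. H. Poincaré Probab. Statist.*, **48**, 1148–1185.

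Chowdhury, S. R. and Gopalan, A. (2017). On kernelized multi-armed bandits, *Proceedings of the 34th International Conference on Machine Learning*, 844–853.

Delattre, S. and Gaïffas, S. (2011). Nonparametric regression with martingale increment errors, *Stochastic Process. Appl.*, **121**, 2899–2924.

Donoho, D. L. (1994). Statistical estimation and optimal recovery, *Ann. Statist.*, **22**, 238–270.

Gorbunov, A. K. and Pinsker, M. S. (1973). Nonanticipatory and prognostic epsilon entropies and message generation rates, *Problems Inform. Transmission*, **9**, 184–191.

Harrison, J. M., Keskin, N. B. and Zeevi, A. (2012). Bayesian dynamic pricing policies: learning and earning under a binary prior distribution, *Management Sci.*, **58**, 570–586.

Hu, H. and Simchi-Levi, D. (2026). Tight sequential confidence intervals for online kernel regression, arXiv:2611.19772.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*, Springer, New York.

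Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression, arXiv:2107.02266.

Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\epsilon$-entropy and $\epsilon$-capacity of sets in functional spaces, *Amer. Math. Soc. Transl. Ser. 2*, **17**, 277–364.

Lai, T. L. (1994). Asymptotic properties of nonlinear least squares estimates in stochastic regression models, *Ann. Statist.*, **22**, 1917–1930.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.*, **10**, 154–166.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates, *Proceedings of the 36th Conference on Learning Theory*.

Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference, arXiv:2310.00532.

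Lu, Z.-Q. (1999). Multivariate local polynomial fitting for martingale nonlinear regression models, *Ann. Inst. Statist. Math.*, **51**, 691–706.

Nickell, S. (1981). Biases in dynamic models with fixed effects, *Econometrica*, **49**, 1417–1426.

Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers, *Probab. Theory Related Fields*, **161**, 111–153.

Vakili, S., Scarlett, J. and Javidi, T. (2021). Open problem: tight online confidence intervals for RKHS elements, arXiv:2110.15458.

Wang, H. and Ramdas, A. (2023). Catoni-style confidence sequences for heavy-tailed mean estimation, *Stochastic Process. Appl.*, **163**, 168–202.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence, *Ann. Statist.*, **27**, 1564–1599.
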